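# Strong Consistency and Convergence Rate of Trimmed Partitioning Estimate: Sharp Trimming Thresholds under Independent and Geometrically Mixing Samples

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many observations a partitioning regression estimate must discard in order to converge almost surely, at almost every point, for every distribution with $E|Y|<\infty$. Take nested cubic cells of volume $\asymp n^{-\beta}$, $0<\beta<1$, and delete from each cell the $k_n$ responses of largest modulus, where $k_n$ is nondecreasing and grows slowly. The necessary and sufficient condition is $k_n\ge1$ eventually for independent samples, $k_n/\log\log\log n\to\infty$ for geometrically $\varphi$-mixing samples, and $k_n/\log n\to\infty$ for geometrically $\alpha$-mixing samples. Below these thresholds every deletion rule fails. For independent samples with $E|Y|^r<\infty$, $1<r<2$, and a local Hölder-type condition, one deletion and a suitable cell size give the optimal almost sure rate. For independent samples and power-law bandwidths, one deletion also suffices for the kernel estimate with a compactly supported, radially nonincreasing kernel.

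**Keywords** regression function; partitioning estimate; trimming; strong universal pointwise consistency; convergence rate; mixing.

**MR Subject Classification** 62G08; 62G20; 60F15

## 1. Introduction and some lemmas

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be copies of a vector $(X,Y)$ in $R^d\times R$ with $E|Y|<\infty$. They need not be independent or stationary. Write $F$ for the law of $X$ and $m(x)=E(Y|X=x)$. An estimate is *strongly universally pointwise consistent* if, for every such law of $(X,Y)$, it tends to $m(x)$ a.s. for $F$-almost every $x$.

For bounded responses this kind of convergence is classical [2,3]. Under a first moment alone, Algoet and Györfi [4] obtained it for truncated and otherwise modified estimates, and Walk for recursive [8] and nearest neighbor [9] estimates. The results of Kozek, Leslie and Schuster [7] on the ordinary moving window need either more integrability or a restriction on $F$. The partitioning estimate with responses truncated at a level $b_n$ was treated for independent samples in [5], for $\varphi$-mixing samples in [6], and for geometrically $\alpha$-mixing samples by Yao and Du [1]. Recent work gives pointwise bounds under light-tailed noise [10] and median-of-means methods under $\alpha$-mixing [11].

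Truncation depends on the units of $Y$, and it can suppress many observations in each cell. We ask how much of this is necessary. Let $\mathcal A_n$ be a Borel partition of $R^d$ and $A_n(x)$ the cell containing $x$. From the indices $i\le n$ with $X_i\in A_n(x)$, delete the $k_n$ with largest $|Y_i|$, and call the remaining set $I_n(x)$. The *trimmed partitioning estimate* is

$$\hat m_n(x)=\frac1{|I_n(x)|}\sum_{i\in I_n(x)}Y_i ,\tag{1.1}$$

with ties broken by index and $0/0=0$. We use two conditions.

**(A)** $\mathcal A_{n+1}$ refines $\mathcal A_n$, all cells of $\mathcal A_n$ have volume $v_n\in(0,\infty)$, and the supremum of their diameters tends to $0$.

**(B)** $k_n$ is nondecreasing, and $s_n=nv_n/\max(k_n,1)$ satisfies $s_{n'}\ge c(n'/n)^\gamma s_n$ for some $c,\gamma>0$ and all $n'\ge n$.

Condition (B) holds if $v_n\asymp n^{-\beta}$, $0<\beta<1$, and the nondecreasing sequence $k_n$ is bounded or slowly varying. It excludes the cells with $nv_n$ of logarithmic size that [1] allows; see Remark 2.4.

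For nested cubes with $v_n\asymp n^{-\beta}$, and under (B), Section 2 proves the following.

| Class of samples | (1.1) is strongly universally pointwise consistent on the class if and only if |
|---|---|
| independent | $k_n\ge1$ for large $n$ |
| all geometrically $\varphi$-mixing | $k_n/\log\log\log n\to\infty$ |
| all geometrically $\alpha$-mixing | $k_n/\log n\to\infty$ |

Section 3 gives rates for $1<r<2$ moments. The exponent is more than four times that of [1], and the rate is optimal for independent samples. Section 4 treats the kernel estimate for independent samples.

Deleting extreme terms is an old device for sums with infinite mean; see Mori [12] and Aaronson and Nakada [13]. Trimming of order $\log\log\log n$ occurs in Schindler's work [14] on the doubling map. Here the mean is finite, and the difficulty comes from the design. For singular $F$, the expected number of observations in $A_n(x)$ can stay constant while $n$ doubles many times. The probabilities of seeing one dominant response are then not summable. We show in Lemma 2 that they obey a weak-type bound, so their squares are summable.

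We use the following notation.

1. $C,c$ are positive constants that may change from line to line. $B(x,\rho)$ is a closed ball, and $\langle g\rangle_W=F(W)^{-1}\int_Wg\,dF$.
2. $\alpha(a)$ and $\varphi(a)$ are the suprema of $|P(A\cap B)-P(A)P(B)|$ and $|P(B|A)-P(B)|$ over all $t$, $A\in\sigma(Z_i:i\le t)$ and $B\in\sigma(Z_i:i\ge t+a)$. Mixing is *geometric* if the coefficient is $O(\rho^a)$ for some $\rho<1$.
3. *Generation* $j$ consists of the sample sizes $2^j\le n<2^{j+1}$, and $\kappa_j=\max(k_{2^j},1)$.
4. The *windows* of generation $j$ at $x$ form the family $\mathcal W_j(x)=\{A_n(x):2^j\le n<2^{j+1}\}$. The *level* of $W\in\mathcal W_j(x)$ is $\lfloor\log_2(2^jF(W)/\kappa_j)\rfloor$.

For Section 4 we also allow ball windows. In that case $h_n\downarrow0$, $v_n=h_n^d$, and $\mathcal W_j(x)$ consists of the balls $B(x,\rho)$ with $\rho$ in a fixed countable subset of $[ch_{2^j},Ch_{2^j}]$.

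By (B), $v_{2n}\ge cv_n$ and $\kappa_{j+1}\le C\kappa_j$. A proper refinement at least halves the volume, so each generation contains a bounded number of distinct partitions.

**Lemma 1** *Assume (A) and let $g\in L^1(F)$. For $F$-a.e. $x$, as $n\to\infty$ and $\rho\to0$,*

$$\langle g\rangle_{A_n(x)}\to g(x),\quad\langle g\rangle_{B(x,\rho)}\to g(x),\quad\liminf\frac{F(A_n(x))}{v_n}>0,\quad\liminf\frac{F(B(x,\rho))}{\rho^d}>0 .$$

**Proof** These are the martingale and Besicovitch differentiation theorems; see [1, Lemmas 1 and 2], [2] and [3, Chapter 24]. □

Suppose $E|Y|^r<\infty$ and put $G_b(x)=E(|Y|^rI(|Y|>b)|X=x)$. Apply Lemma 1 for integer $b$ and use monotonicity in $b$. For a.e. $x$ we obtain

$$\langle G_b\rangle_W\to0\quad\text{as }b\to\infty\text{ and the cell or ball }W\text{ shrinks to }x.\tag{1.2}$$

**Lemma 2** *Assume (B), with cell windows satisfying (A) or with ball windows. Let $g_l\ge0$ and $\sum_{l\ge0}\int g_l\,dF<\infty$. For $0\le l\le j$ put*

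$$u_{jl}(x)=\sup\{\langle g_l\rangle_W:W\in\mathcal W_j(x)\text{ has level }l\},\qquad\sup\emptyset=0,$$

*and $\Delta_{jl}(x)=1+l-l_j^*(x)$, where $l_j^*(x)$ is the lowest level in $\mathcal W_j(x)$. Then, for $\lambda>0$,*

$$\int\sum_{j,l}\Delta_{jl}\,I(u_{jl}>\lambda)\,dF\le\frac C\lambda\sum_l\int g_l\,dF.\tag{1.3}$$

*Consequently, for $F$-a.e. $x$,*

$$\sum_{j,l}\Delta_{jl}u_{jl}^2<\infty,\qquad\sum_{j,l}\frac{u_{jl}}{\log^3(j+2)}<\infty.\tag{1.4}$$

**Proof** Fix $l$. Call a window *marked* if it has level $l$ and $\langle g_l\rangle_W>\lambda$. By monotone convergence we may restrict the marked windows to finitely many generations and sizes.

Go through the generations in increasing order, and within each generation through the sizes in decreasing order. For cells, select every marked cell not yet covered. For balls of radius $\rho$, select a maximal family of marked balls whose centers are not yet covered and are more than $\rho$ apart. A point with a marked window of generation $j$ then lies in a selected window of generation at most $j$.

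The selected cells are disjoint. We check that the selected balls have bounded overlap. Let $B(x_1,\rho_1),B(x_2,\rho_2),\dots$, in order of selection, contain a common point, taken as the origin. Suppose their centers lie in one cone in which all angles are at most $\pi/3$. For $i<i'$,

$$|x_i|\le\rho_i<|x_{i'}-x_i|\le\max(|x_i|,|x_{i'}|),$$

so $\rho_i<|x_{i'}|\le\rho_{i'}\le C\rho_1$. The centers are therefore $\rho_1$-separated and lie in $B(0,C\rho_1)$, which bounds their number. Finitely many such cones cover $R^d$. In both cases, then,

$$\sum_{W\text{ selected}}F(W)\le C\lambda^{-1}\int g_l\,dF.\tag{1.5}$$

Let $W$ be selected in generation $i$, and let $j\ge i$ and $l'\le l$. Cover $W$ by at most $Cv_{2^i}/v_{2^j}$ sets $S$, each contained in every generation-$j$ window of each of its points. We can use cells of $\mathcal A_{2^{j+1}}$, or cubes of diameter $ch_{2^j}$.

If $S$ contains a point with $l_j^*\le l'$, then $F(S)<2^{l'+1-j}\kappa_j$. Since $F(W)\ge2^{l-i}\kappa_i$, condition (B) gives

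$$F(W\cap\{l_j^*\le l'\})\le C2^{l'-l}\frac{s_{2^i}}{s_{2^j}}F(W)\le C2^{l'-l}2^{-\gamma(j-i)}F(W).$$

Where $u_{jl}>0$, we have $1\le\Delta_{jl}=\sum_{l'\le l}I(l_j^*\le l')$. Sum over $l'$ and $j$, use (1.5), and sum over $l$. This proves (1.3).

By (1.3), at a.e. $x$ only finitely many $u_{jl}$ exceed $1/2$, and each is finite. The terms with $2^{-i-1}<u_{jl}\le2^{-i}$ contribute at most $C2^{-i}$ to the integral of the first series in (1.4).

In the second series, the terms with $u_{jl}\le(j+2)^{-3}$ are summable because $l\le j$. The other terms satisfy $3\log(j+2)>\log(1/u_{jl})$. Those among them with $2^{-i-1}<u_{jl}\le2^{-i}$ thus contribute at most $Ci^{-3}$ to the integral. Summing over $i\ge1$ proves (1.4). □

The next lemma uses the stopping argument of Hoffmann-Jørgensen [15], which Peligrad [16] adapted to $\varphi$-mixing sequences.

**Lemma 3** *Let $\xi_i$, $i\le N$, be $\sigma(Z_i)$-measurable vectors in a finite-dimensional normed space, with $\|\xi_i\|\le M$ and partial sums $S_t$. For an integer $a\ge1$ put $\pi=\max_{0\le s<t\le N}P(\|S_t-S_s\|>aM)$. Then*

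$$P\Big(\max_{t\le N}\|S_t\|>7aM\Big)\le16\pi^2+9N\alpha(a).$$

*If $\varphi(a)\le1/4$, the last term may be replaced by $2\pi\varphi(a)$.*

**Proof** Let $(\varphi',\alpha')$ be $(0,N\alpha(a))$ or $(\varphi(a),0)$. We may assume $\pi\le1/4$ and $\alpha'\le1$. If $\tau$ is a stopping time and the events $B_t\in\sigma(Z_i:i\ge t+a)$ have probability at most $b$, then

$$\sum_{t\le N}P(\tau=t,B_t)\le P(\tau\le N)(b+\varphi')+\alpha'.\tag{1.6}$$

Let $\tau_s$ be the first $t>s$ with $\|S_t-S_s\|>3aM$. On $\{\tau_s=t\}$, either $\|S_N-S_s\|>aM$ or $\|\sum_{i=t+a}^N\xi_i\|>aM$. By (1.6),

$$P(\tau_s\le N)\le\pi+\tfrac12P(\tau_s\le N)+\alpha',$$

so $P(\tau_s\le N)\le b:=2(\pi+\alpha')$.

On $\{\tau_0=t\}$ the partial sums have norm at most $4aM$ up to time $t+a-1$. To exceed $7aM$ they need $\tau_{t+a-1}\le N$. A second use of (1.6) bounds the required probability by $b(b+\varphi')+\alpha'$, which gives both assertions. □

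## 2. Strong consistency of trimmed partitioning estimate

**Theorem 2.1** *Assume (A), (B) and one of the following:*

*(i) the sample is independent and $k_n\ge1$ for large $n$;*

*(ii) it is geometrically $\varphi$-mixing and $k_n/\log\log\log n\to\infty$;*

*(iii) it is geometrically $\alpha$-mixing and $k_n/\log n\to\infty$.*

*Let $E|Y|^r<\infty$ with $1\le r<2$. Then, whatever $F$ is,*

$$\hat m_n(x)-\langle m\rangle_{A_n(x)}=o\bigg(\Big(\frac{k_n}{nF(A_n(x))}\Big)^{1-1/r}\bigg)\quad\text{a.s., a.e. }[F].\tag{2.1}$$

*In particular, $E|Y|<\infty$ implies $\hat m_n(x)\to m(x)$ a.s., a.e. $[F]$.*

**Proof** Put

$$g_l(x)=2^lE\big(\min\{1,2^{-2l/r}Y^2\}\,\big|\,X=x\big).\tag{2.2}$$

Splitting the sum at $2^l=|y|^r$ gives $\sum_l2^l\min\{1,2^{-2l/r}y^2\}\le C|y|^r$, so Lemma 2 applies. Fix $x$ outside the null sets of Lemma 1, (1.2) and (1.4). Fix $\varepsilon\in(0,1)$; constants may depend on it.

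Let $W\in\mathcal W_j(x)$ have level $l$. Write $\kappa=\kappa_j$, $u=u_{jl}(x)$, $t=2^{l/r}$ and $N=2^{j+1}$. As $j\to\infty$, we have $l\to\infty$ by Lemma 1 and (B), and $u\to0$ by (1.4). Define

$$\eta_i=Y_iI(X_i\in W,|Y_i|\le\varepsilon t),\qquad\zeta_i=I(X_i\in W,|Y_i|>\varepsilon t).$$

Since $NF(W)<4\kappa2^l$,

$$NE\eta_1^2\le4\kappa t^2u,\qquad NE\zeta_1\le4\kappa\varepsilon^{-2}u.\tag{2.3}$$

We show that a.s., for all large $j$ and all $W\in\mathcal W_j(x)$,

$$\max_{n\le N}\Big|\sum_{i\le n}(\eta_i-E\eta_i)\Big|\le14\kappa\varepsilon t,\qquad\sum_{i\le N}\zeta_i\le\kappa.\tag{2.4}$$

Take $a=\max(1,\lfloor\kappa/8\rfloor)$, so that $\kappa/16\le a\le\kappa$. Apply Lemma 3 to $\xi_i=\eta_i-E\eta_i$ with $M=2\varepsilon t$, and to $\xi_i=\zeta_i-E\zeta_i$ with $M=1$. In both cases $NE\xi_1^2\le CaM^2u$ by (2.3).

By the standard covariance inequalities [17], the covariance at lag $b$ has modulus at most $4M^2\alpha(b)$, and also at most $2\varphi(b)^{1/2}E\xi_1^2$. Use Cauchy–Schwarz for lags below $a$ and the first inequality for the other lags. Any sum of consecutive $\xi_i$ then has variance at most

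$$2aNE\xi_1^2+4N^2M^2\alpha(a).\tag{2.5}$$

Under (ii), the second inequality bounds this variance by $CNE\xi_1^2$. By Chebyshev's inequality, $\pi\le Cu+4N^2\alpha(a)$ always, and $\pi\le Cu$ under (ii).

If $\kappa\ge8$ and $j$ is large, then $NE\zeta_1\le a$. A deviation of at most $7a$ then gives $\sum\zeta_i\le8a\le\kappa$. The case $\kappa<8$ occurs for large $j$ only under (i), and then $P(\sum\zeta_i\ge2)\le(NE\zeta_1)^2\le Cu^2$.

So for large $j$ the probability that (2.4) fails for a given $W$ is at most

$$Cu^2+C4^j\alpha(a)\ \text{ under (i) or (iii)},\qquad Cu^2+Cu\varphi(a)\ \text{ under (ii)}.$$

Under (i), $\alpha(a)=0$. Under (iii), $a/j\to\infty$, so $4^j\alpha(a)$ is summable. Under (ii), $a/\log\log j\to\infty$, so $\varphi(a)\le\log^{-3}(j+2)$ eventually. Each $\mathcal W_j(x)$ has boundedly many members. Hence (1.4) and the Borel–Cantelli lemma prove (2.4).

Now let $n$ be in generation $j$, and put $W=A_n(x)$ and $T_n=\sum_{i\in I_n(x)}Y_i$. By (2.4), every response in $W$ of modulus above $\varepsilon t$ is deleted. Thus $|T_n-\sum_{i\le n}\eta_i|\le k_n\varepsilon t$. Also, by (1.2),

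$$n|F(W)\langle m\rangle_W-E\eta_1|\le4\kappa2^l(\varepsilon t)^{1-r}\langle G_{\varepsilon t}\rangle_W=o(\kappa t).$$

Letting $\varepsilon\to0$ along a sequence, we obtain

$$T_n=nF(W)\langle m\rangle_W+o(k_nt)\quad\text{a.s.}$$

The same conclusion for the response $Y\equiv1$ reads $|I_n(x)|=nF(W)+o(k_nt)$. Finally,

$$\frac{k_nt}{nF(W)}\asymp\Big(\frac{k_n}{nF(W)}\Big)^{1-1/r}=O(1),$$

and $\langle m\rangle_W\to m(x)$. Dividing the two expansions gives (2.1). □

The converse holds however the deleted observations are chosen.

**Theorem 2.2** *Let $\mathcal A_n$ be nested grids of half-open cubes with $v_n\asymp n^{-\beta}$, $0<\beta<1$. Let $k_n$ be nondecreasing, and suppose that*

$$\text{(i) }k_n\equiv0,\qquad\text{(ii) }\liminf\frac{k_n}{\log\log\log n}<\infty,\qquad\text{or (iii) }\liminf\frac{k_n}{\log n}<\infty.$$

*Then there is a strictly stationary sample with $Y\ge0$ and $EY<\infty$, respectively independent, geometrically $\varphi$-mixing or geometrically $\alpha$-mixing, with the following property. If $m_n^*(x)$ averages the responses in $A_n(x)$ after any deletion of at most $k_n$ of them, then*

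$$\limsup_{n\to\infty}m_n^*(x)=\infty\quad\text{a.s., a.e. }[F].$$

**Proof** *The design.* Choose an integer $D\ge4$ such that the side length at sample size $Dn$ is at most a quarter of that at $n$. Put $n_j=D^j$. Start with one cube of $\mathcal A_1$. In each chosen cube of $\mathcal A_{n_j}$ choose two cubes of $\mathcal A_{n_{j+1}}$ with closures in its interior, and name them $0$ and $1$.

A digit sequence $\omega_1,\omega_2,\dots$ then determines a point $x$. Let $F$ be its law when the digits are independent and $P(\omega_j=0)=1/D$. Then

$$N_j(x):=n_jF(A_{n_j}(x))=(D-1)^{\omega_1+\dots+\omega_j}.$$

Thus $N_j$ is constant along a run of zeros. Since $(D-1)^{1-1/D}>2$, for a.e. $x$ we have $N_j(x)\ge2^j$ for all large $j$.

Put $K_J=k_{n_{2J}}$. By monotonicity there are $B\ge1$ and an infinite set $\mathcal J$ on which $K_J=0$, $K_J\le B\log\log J$ or $K_J\le BJ$, in the three cases respectively. For $J\in\mathcal J$ put

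$$L=L_J=\lfloor\tfrac12\log_DJ\rfloor,\qquad\mathcal S_J=\{J+i(L+1):0\le i<D^L\}.$$

Thin $\mathcal J$ so that its members are large, the intervals $[J,2J]$ are disjoint, and $\sum_JL_J^{-1/4}<\infty$. Then $s+L\le2J$ for $s\in\mathcal S_J$.

For $s\in\mathcal S_J$, let $R_s(x)$ be the length of the run of zeros beginning at digit $s+1$, capped at $L$. These variables are independent under $F$, and $F(R_s\ge i)=D^{-i}$ for $i\le L$. Hence $ED^{R_s}\ge3L/4$ and $ED^{2R_s}\le2D^L$. The sum $\sum_{s\in\mathcal S_J}D^{R_s-L}$ therefore has mean at least $3L/4$ and variance at most $2$. By Chebyshev's inequality and the Borel–Cantelli lemma, for a.e. $x$,

$$\sum_{s\in\mathcal S_J}D^{R_s(x)-L}\ge L/2\quad\text{for all large }J\in\mathcal J.\tag{2.6}$$

*The response.* Put $e_J=1$ in cases (i) and (ii), and $e_J=\max(K_J,1)$ in case (iii). Given $X=x$, attach at most one label $(J,s)$, where $J\in\mathcal J$ and $s\in\mathcal S_J$. The label $(J,s)$ has probability

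$$\frac{e_JL^{-1/2}}{N_s(x)}\,I\big(R_s(x)=L,\ N_s(x)\ge2^s\big).$$

The labels with a given $J$ have total probability at most $2BJ2^{-J}$. All labels together have probability at most $1/2$ when $\min\mathcal J$ is large.

Set $Y=L^{1/4}N_s(X)/e_J$ on the label $(J,s)$, and $Y=0$ when there is no label. Then

$$EY\le\sum_JD^LD^{-L}L^{-1/4}<\infty.$$

Let $\mu$ be the joint law of $X$, $Y$ and the label.

*The sequence.* Make independent draws, and repeat each draw for a holding time $\tau$, as follows.

- In case (i), draw from $\mu$ and take $\tau=1$.
- In case (ii), draw from $\mu$ and take an independent $\tau$ with $P(\tau>a)=\theta^a$, where $\theta=e^{-1/(2B)}$.
- In case (iii), take $\tau=2e_J$ on labels $(J,s)$ and $\tau=1$ otherwise. Draw from the law $\nu$ proportional to $\tau^{-1}\mu$. It satisfies $\tau^{-1}\mu\le\nu\le2\mu$.

Start this renewal process in its stationary state. Its marginal law is $\mu$ in each case.

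In case (ii) the process redraws with probability $1-\theta$ at each step, so $\varphi(a)\le\theta^a$. In case (iii), $P(\tau=1)>0$ and $\tau$ has a geometrically decaying tail. The current draw and its remaining holding time form an aperiodic Markov chain with an atom whose return time is $\tau$. Such a chain is geometrically ergodic [18, Chapter 15], and hence geometrically $\alpha$-mixing [19, Theorem 3.7].

*Divergence.* Fix $x$ satisfying (2.6) and $N_j(x)\ge2^j$ eventually. For large $J$ and $s\in\mathcal S_J$, put $j=s+R_s(x)$ and $A=A_{n_j}(x)$. Different pairs $(J,s)$ give different $j$. On $A$ we have $N_s=N_j(x)=n_jF(A)$, and

$$F(A\cap\{R_s=L\})=F(A)D^{R_s(x)-L}.$$

Call a draw a *hit* if it lies in $A$, has label $(J,s)$, and has $\tau\ge K_J+e_J$. The probability of a hit is at least $L^{-1/2}D^{R_s(x)-L}/n_j$ times $1$, $\theta^{K_J}$ or $1/2$ in the three cases. In case (ii), $\theta^{K_J}\ge(\log J)^{-1/2}\ge cL^{-1/2}$. So this probability is always at least $cL^{-1}D^{R_s(x)-L}/n_j$.

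Fix $0<c_0<1/E\tau$. Let $E_{J,s}$ be the event that a draw numbered in $(c_0n_{j-1},c_0n_j]$ is a hit. These events are independent, and $P(E_{J,s})\ge cL^{-1}D^{R_s(x)-L}$. By (2.6) their probabilities have infinite sum, so a.s. infinitely many occur.

By the strong law for the holding times, these draws are completed before time $n_j$ when $j$ is large. Since $k_{n_j}\le K_J$, at least $e_J$ copies of a hit survive any deletion. On $E_{J,s}$ the retained responses therefore sum to at least $L^{1/4}N_j(x)$.

Finally, apply (2.5) with $a=j^2$ to the centered indicators of $A$. Since $N_j(x)\ge2^j$, Chebyshev's inequality and the Borel–Cantelli lemma show that $A$ eventually contains at most $2N_j(x)$ of the first $n_j$ observations. Hence $m^*_{n_j}(x)\ge L_J^{1/4}/2$ for infinitely many pairs $(J,s)$. □

Theorems 2.1 and 2.2 prove the three equivalences stated in Section 1.

**Remark 2.3** The proof of Theorem 2.1 also applies if we delete the $k_n$ highest and the $k_n$ lowest responses. For independent samples it thus suffices to drop the maximum and the minimum of each cell. This estimate is location and scale equivariant whenever an observation remains.

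**Remark 2.4** Condition (B) cannot simply be omitted. Take an independent sample, dyadic cubes with $nv_n\asymp\log^2n$, and a constant $k_n=k$. Let $X$ be uniform on $[0,1)^d$, and let $Y\ge0$ be independent of $X$ with $P(Y>y)\asymp1/(y\log^2y)$ as $y\to\infty$. With probability of order $(\log j)^{-3(k+1)}$, at least $k+1$ observations numbered in $(2^{j-1},2^j]$ fall in $A_{2^j}(x)$ and have responses above $j^2\log j$. This happens infinitely often, while the cell count is a.s. $O(j^2)$. The estimate is therefore unbounded.

## 3. Convergence rate of trimmed partitioning estimate

We use the smoothness condition of [1]: for some $0<q\le1$,

$$\big\langle|m-m(x)|\big\rangle_{A_n(x)}=O(v_n^q),\quad\text{a.e. }[F].\tag{3.1}$$

For cubes it holds with $q=s/d$ if $m$ is Hölder of order $s\le1$. For $1<r<2$ put

$$\vartheta=\frac{q(r-1)}{qr+r-1}.$$

**Theorem 3.1** *Let the assumptions of Theorem 2.1 hold with $1<r<2$. Assume (3.1) and $v_n\asymp(k_n/n)^{\vartheta/q}$. Then*

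$$\hat m_n(x)-m(x)=O\big((k_n/n)^\vartheta\big)\quad\text{a.s., a.e. }[F].$$

*For independent samples and $k_n=1$ the rate is $O(n^{-\vartheta})$.*

**Proof** By (2.1), (3.1) and Lemma 1, the error is $O(v_n^q)+o\big((k_n/(nv_n))^{1-1/r}\big)$. Since $(1-\vartheta/q)(1-1/r)=\vartheta$, both terms are $O((k_n/n)^\vartheta)$. □

Under geometric $\alpha$-mixing we may take $k_n\asymp\log^2n$. With the same mixing, moment and smoothness assumptions, the exponent of $n^{-1}$ in [1] is $3q(r-1)/(8(r+1)(q+1))$, which is less than $\vartheta/4$. The next theorem shows that the rate $n^{-\vartheta}$ cannot be improved by any prescribed factor tending to zero.

**Theorem 3.2** *Let $\mathcal A_n$ be partitions into dyadic cubes satisfying (A). Let $1<r<2$, $0<q\le1$ and $0<\varepsilon_n\to0$. For every sequence of estimates $m_n$ there is an independent sample with $E|Y|^r\le1$ and (3.1) such that*

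$$\limsup_{n\to\infty}\frac{|m_n(x)-m(x)|}{\varepsilon_nn^{-\vartheta}}=\infty$$

*with positive probability, for all $x$ in a set of positive $F$-measure.*

**Proof** We use the standard method of random signs (cf. [3, Chapter 3]). Let $F$ be uniform on $[0,1)^d$, and let $Q_i(x)$ be the dyadic cube of volume $V_i=2^{-id}$ containing $x$. Put $n_i=\lfloor V_i^{-q/\vartheta}\rfloor$ and $c_i=\varepsilon_{n_i}^{1/2}$. Restrict $i$ to an infinite set on which $\sum c_i\le1/2$.

Give each dyadic cube $Q$ a sign $\sigma_Q$. Given $X=x$, an observation has type $i$ with probability $c_iV_i^{qr/(r-1)}$, and then $Y=\sigma_{Q_i(x)}V_i^{-q/(r-1)}$. With the remaining probability, $Y=0$. Then

$$E|Y|^r=\sum_ic_i,\qquad m(x)=\sum_ic_iV_i^q\sigma_{Q_i(x)}.$$

The oscillation of $m$ on a dyadic cube of volume $V$ is at most $V^q$, so (3.1) holds.

Now let the signs be independent and uniform. Since $q/\vartheta=1+qr/(r-1)$, the first $n_i$ observations include one of type $i$ in $Q_i(x)$ with probability at most $c_i\le1/2$. If they do not, the data do not involve $\sigma_{Q_i(x)}$. So with probability at least $1/4$,

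$$|m_{n_i}(x)-m(x)|\ge c_iV_i^q\ge c_i(2n_i)^{-\vartheta}.$$

By Fatou's lemma, this holds for infinitely many $i$ with probability at least $1/4$. Since $c_i/\varepsilon_{n_i}\to\infty$, Fubini's theorem supplies a fixed choice of signs with the stated property. □

## 4. Strong consistency of trimmed kernel estimate

Let $H:[0,\infty)\to[0,1]$ be nonincreasing and left-continuous, with bounded support and $H(0+)=1$. This includes the moving window and the Epanechnikov kernel. For fixed $x$ put $K_n(z)=H(|z-x|/h_n)$ and $p_n=EK_n(X)$. Let $i^*\le n$ maximize $K_n(X_i)|Y_i|$, and define

$$\check m_n(x)=\frac{\sum_{i\le n,\,i\ne i^*}K_n(X_i)Y_i}{\sum_{i\le n,\,i\ne i^*}K_n(X_i)}.$$

**Theorem 4.1** *Let the sample be independent, let $h_n\downarrow0$, and let (B) hold with $v_n=h_n^d$ and $k_n=1$. If $E|Y|^r<\infty$ with $1\le r<2$, then*

$$\check m_n(x)-p_n^{-1}E(K_n(X)Y)=o\big((np_n)^{1/r-1}\big)\quad\text{a.s., a.e. }[F].$$

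*In particular, $\check m_n$ is strongly universally pointwise consistent.*

**Proof** The function $K_n$ is a mixture of indicators of balls centered at $x$ with radii $O(h_n)$. So the convergence of averages in Lemma 1 and (1.2) extends to $K_n$-weighted averages. Also $\liminf p_n/h_n^d>0$ a.e.

Write $\{H\ge2^{-i}\}=[0,\rho_i]$ for $i\ge1$. As windows of generation $j$ take the balls with radii $\rho_ih_n$, where $i\ge1$ and $2^j\le n<2^{j+1}$. With $g_l$ from (2.2), apply Lemma 2 to $\tilde g_l=\sum_{s\ge0}2^{-s/4}g_{l+s}$, and let $u_{jl}$ refer to these functions. Fix $x$ outside the exceptional sets. Take $j$ so large that all levels below are nonnegative.

Let $\mathcal I_{jl}$ be the set of $n$ in generation $j$ with $2^l\le2^jp_n<2^{l+1}$. When it is nonempty, let $K_*$ be the kernel of its first member, so that $K_n\le K_*$ on $\mathcal I_{jl}$. Put

$$t=2^{l/r},\qquad U_{jl}=2^jE\min\{1,K_*(X)^2Y^2/t^2\}.$$

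We first prove that

$$\sum_{j,l}U_{jl}^2<\infty.\tag{4.1}$$

Let $B_i=\{K_*\ge2^{-i}\}$ for $i\ge1$, $B_0=\emptyset$, and $a_i=2^{j-i-l}F(B_i)$. Then $a_i<2$ and $\sum_ia_i<4$. On $B_i\setminus B_{i-1}$ we have $K_*\le2^{1-i}$. Since $r\ge1$, this gives

$$U_{jl}\le4\sum_ia_i\langle g_{l+i}\rangle_{B_i},\qquad\text{hence}\qquad U_{jl}^2\le64\sum_ia_i\langle g_{l+i}\rangle_{B_i}^2.$$

The ball $B_i$ has level $L=l+i-s$, where $s=-\lfloor\log_2a_i\rfloor\ge0$. Thus $a_i<2^{1-s}$ and $\langle g_{l+i}\rangle_{B_i}\le2^{s/4}u_{jL}$.

For given $(j,L,s)$, the value of $l$ determines $i$. We have $l\le L+s-1$. We also have $l\ge l_j^*-1$, because $B_1$ has level at most $l+1$. So at most $\Delta_{jL}+s$ pairs $(l,i)$ correspond to $(j,L,s)$. Therefore

$$\sum_lU_{jl}^2\le C\sum_{L,s}(1+s)2^{-s/2}\Delta_{jL}u_{jL}^2,$$

and (4.1) follows from (1.4).

Fix $\varepsilon\in(0,1)$. For $i\le2^{j+1}$ and $n\in\mathcal I_{jl}$ put

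$$\eta_i=K_*(X_i)Y_iI\big(K_*(X_i)|Y_i|\le\varepsilon t\big),\qquad c_{in}=I(i\le n)\frac{K_n(X_i)}{K_*(X_i)}.$$

Let $\xi_i$ be the vector $(c_{in}\eta_i-Ec_{in}\eta_i)_{n\in\mathcal I_{jl}}$, with the maximum norm. Then $\|\xi_i\|\le2\varepsilon t$. We claim that, for any set of indices,

$$E\Big\|\sum_i\xi_i\Big\|^2\le64\sum_iE\eta_i^2\le128t^2U_{jl}.\tag{4.2}$$

Symmetrizing with independent signs costs a factor $4$. By Jensen's inequality we may then replace $c_{in}$ by $I(i\le n,\ \omega_i<K_n(X_i)/K_*(X_i))$, with independent uniform variables $\omega_i$ on $(0,1)$.

As a function of $n$, this is the indicator of an interval, so it is a difference of two indicators of half-lines. Given the data and the $\omega_i$, the sum is thus a difference of two Rademacher partial-sum processes, each in its own ordering of the indices. Doob's $L^2$ inequality gives (4.2).

Apply Lemma 3 with $a=1$. Outside an event of probability $CU_{jl}^2$ we have $\|\sum_i\xi_i\|\le14\varepsilon t$. The probability that two indices $i\le2^{j+1}$ satisfy $K_*(X_i)|Y_i|>\varepsilon t$ is at most $(2U_{jl}/\varepsilon^2)^2$. By (4.1), a.s. only finitely many of these exceptional events occur.

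When at most one index exceeds $\varepsilon t$, the numerator of $\check m_n(x)$ differs from $\sum_ic_{in}\eta_i$ by at most $2\varepsilon t$. Indeed, either that index is deleted, or all terms $K_n(X_i)Y_i$, $i\le n$, have modulus at most $\varepsilon t$. By (1.2), the truncation changes the expectation by at most

$$n(\varepsilon t)^{1-r}E\big(K_*(X)G_{\varepsilon t}(X)\big)=o(t).$$

Letting $\varepsilon\to0$, the numerator is $nE(K_n(X)Y)+o(t)$ a.s. The case $Y\equiv1$ shows that the denominator is $np_n+o(t)$, because any one weight is at most $1=o(t)$. Since $t\asymp(np_n)^{1/r}$, division completes the proof. □
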